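# Separation Ratios of Large Tables Are Universal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motwani and Xu introduced two measures of how close a set of attributes is to a key, the separation ratio and the distinct ratio. We ask how the ratios of *different* attribute sets of one table constrain each other. Fix rational bounds on the ratios of some sets, and consider the values that the ratios of $d$ other sets can take in the limit of large tables.

For separation ratios we characterize these feasible sets up to rational scaling and translation: they are exactly the compact, effectively closed subsets of $\mathbb R^d$. The number of attributes needed depends only on $d$, and all but two of them can be Boolean. Thus, on one fixed schema, the possible values of a ratio can form a Cantor set, and its largest possible value can be uncomputable. It is also undecidable whether large tables can approach a given complete list of ratios. Two attributes with unbounded domains are necessary, since with only one every feasible set is semialgebraic. For distinct ratios every feasible set is a polytope.

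## 1. INTRODUCTION

Before releasing a table, its owner would like to know which combinations of attributes come close to identifying the tuples. There are too many combinations to measure them all. The owner may know that some combinations are quasi-identifiers and that others have been masked, and want to draw conclusions about the rest. An adversary who reads published statistics has the same problem, as does a tester who needs a synthetic table with prescribed statistics. All three need to know which combinations of ratios can occur together.

Motwani and Xu [15] describe how the two ratios of a single attribute set are related. For several attribute sets, their algorithms rely on a reduction to set cover. The elements are the pairs of tuples, and each attribute covers the pairs that it separates. The separation ratio is then the fraction of elements covered. If every set cover instance came from a table, our question would be a linear program.

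But not every instance comes from a table, because agreement on an attribute is transitive. In this paper we determine how much this restriction matters. It adds no linear inequality between separation ratios. Nevertheless, it can express every closed condition on them whose failure a computer can eventually detect. The distinct ratio, which is the harder measure to handle in [15], turns out to be the simple one here.

### 1.1 Definitions and Overview of Results

A table $T$ has $n\ge 2$ tuples and attribute set $[m]$. Tuples may repeat; if this is unwanted, add a key attribute that no constraint mentions. For $S\subseteq[m]$ we use the two measures of [15].

(1) The *separation ratio* $\mathrm{sep}_T(S)$ is the fraction of the $\binom n2$ pairs of tuples that differ on some attribute of $S$.

(2) The *distinct ratio* $\mathrm{dist}_T(S)$ is the number of different projections of tuples onto $S$, divided by $n$.

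All our results concern large tables. A *profile* is a function $s:2^{[m]}\to\mathbb R$. Let $\mathcal P_m$ be the set of profiles that are limits of $\mathrm{sep}_T$ along a sequence of tables with $n\to\infty$.

A *specification* is a finite list of bounds $s(S)\ge\beta$ or $s(S)\le\beta$, with $\beta$ rational. The first kind says that $S$ is a $\beta$-separation quasi-identifier, and the second is the guarantee given by masking.

**Ratio Inference Problem:** given a specification and attribute sets $Q_1,\dots,Q_d$, describe the *feasible set*
$$\{(s(Q_1),\dots,s(Q_d)) : s\in\mathcal P_m \text{ satisfies the specification}\}.$$

For example, specify $s(\{a,b\})=1$ and ask about $x=s(\{a\})$ and $y=s(\{b\})$. Two sets can cover a ground set while each covers half of it. For tables, however, the feasible set is given by $\sqrt{1-x}+\sqrt{1-y}\le1$ (Section 2.1). So if two attributes form a key of a large table, one of them has separation ratio at least $3/4-o(1)$.

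Linear inequalities cannot detect such facts. Make the attributes in a set $A$ constant and each of the others a key. This gives the profile that is $0$ on subsets of $A$ and $1$ elsewhere. The coverage function of any set cover instance is a convex combination of these profiles.

A set $X\subseteq\mathbb R^d$ is *effectively closed* if some program lists open boxes with rational corners whose union is the complement of $X$. Examples are the Cantor set, the Mandelbrot set, and the graph of any computable real function on $[0,1]$. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities.

Our results are as follows.

1. Every feasible set is compact and effectively closed. (Section 2)
2. Conversely, every effectively closed $X\subseteq[0,1]^d$ is a feasible set after a rational scaling and translation. The number of attributes depends only on $d$, and all but two can be Boolean. For one fixed $m$, it follows that membership in $\mathcal P_m$ is undecidable and that the best bound implied by a specification can be uncomputable. It also follows that the closed region of Rényi entropy vectors of order two is not semialgebraic. (Section 3)
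3. If all attributes but one have domains of a given finite size, feasible sets are semialgebraic. If separation ratios are replaced by distinct ratios, feasible sets are polytopes. (Section 4)

The number of attributes in the second result is a large constant, which we have not optimized.

## 2. PROFILES OF LARGE TABLES

In this section we replace sequences of tables by single limit objects (Section 2.1). We then use random sampling to show that feasible sets are effectively closed (Section 2.2).

### 2.1 Weighted Tables

Put $\hat s_T=(1-1/n)\,\mathrm{sep}_T$. Then $\hat s_T(S)$ is the probability that $S$ separates two tuples drawn with replacement. Repeating all tuples equally often does not change $\hat s_T$. Hence $\mathcal P_m$ is the closure of the set of all $\hat s_T$, and it is compact.

A *weighted table* is a countable set of tuples with positive weights of finite sum. Its entries may be *null*. Two tuples, possibly the same one, *agree* on an attribute if they have the same non-null value there. They agree on a set if they agree on each of its attributes. Agreement is symmetric and transitive.

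The weight of an ordered pair of tuples is the product of their weights. When the total weight is $1$, the *profile* of the weighted table assigns to $S$ the weight of the ordered pairs that do not agree on $S$.

**LEMMA 1.** *$\mathcal P_m$ is the set of profiles of weighted tables of total weight $1$. In the tables that approximate such a profile, any attribute without nulls can keep its domain.*

The proof is in the appendix.

Consider again the example of Section 1.1. If $s(\{a,b\})=1$, no tuple is non-null on both $a$ and $b$, since it would agree with itself on $\{a,b\}$. Let $p$ and $p'$ be the weights of the tuples that are non-null on $a$ and on $b$. Then $p+p'\le 1$, $1-x\le p^2$ and $1-y\le p'^2$. The last two bounds are tight when each attribute has a single non-null value. This gives the stated feasible set.

### 2.2 Feasible Sets Are Effectively Closed

**LEMMA 2.** *For every $s\in\mathcal P_m$ and $0<\delta\le1$, there is a table $T$ with $n=\lceil 18(m+1)/\delta^2\rceil$ tuples such that $|\hat s_T(S)-s(S)|\le\delta$ for all $S$.*

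PROOF. Take a table $T'$ with $\hat s_{T'}$ within $\delta/3$ of $s$, and form $T$ by drawing $n$ tuples from it independently. The expectation of $\mathrm{sep}_T(S)$ is $\hat s_{T'}(S)$. Changing one tuple changes $\mathrm{sep}_T(S)$ by at most $2/n$.

By McDiarmid's inequality [13], a deviation of $\delta/3$ has probability at most $2e^{-n\delta^2/18}\le 2e^{-(m+1)}$. The sum of these probabilities over the $2^m$ sets is less than $1$. Finally, $|\hat s_T-\mathrm{sep}_T|\le1/n\le\delta/3$. □

**THEOREM 3.** *Every feasible set is compact and effectively closed.*

PROOF. The profiles satisfying a specification form a closed set $R$, so the feasible set is a projection of the compact set $\mathcal P_m\cap R$.

Up to renaming values, there are finitely many tables of the size given in Lemma 2. Their profiles $\hat s_T$ form a computable finite set $N_\delta\subseteq\mathcal P_m$. By Lemma 2 and compactness, $\mathcal P_m\cap R$ is empty exactly when, for some rational $\delta$, every point of $N_\delta$ has $\ell_\infty$-distance more than $\delta$ from $R$. So we can list all unsatisfiable specifications.

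The condition that $(s(Q_1),\dots,s(Q_d))$ lies in a closed rational box is itself a specification. We can therefore list all open rational boxes whose closures miss the feasible set. Their union is its complement. □

The same finite set $N_\delta$ distinguishes a satisfiable specification from one that remains unsatisfiable when every bound is relaxed by $\delta$. The next section shows that some such gap is unavoidable.

## 3. REALIZING ALL EFFECTIVELY CLOSED SETS

In this section we prove the converse of Theorem 3. Separation ratios can force the tuples to carry labels, and they then reveal the second moments of the label weights within groups of agreeing tuples (Section 3.1). A vanishing second moment forces a linear equation in every group. We use such equations to make the table contain an infinite run of a machine (Sections 3.2 and 3.3).

The moments of that run are unknown to us, but a specification must consist of rational numbers that we can write down. We solve this by padding every run to the same moments (Section 3.4). One extra tuple then displays the input of the run (Section 3.5).

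### 3.1 Forcing Labels

Fix a finite set $\Lambda$ of labels. A *labelled table* is a weighted table with two attributes $a_0,a_1$ in which every tuple also has a label.

For $J\subseteq\{0,1\}$ let $a_J=\{a_p:p\in J\}$. We abbreviate the nonempty choices of $J$ as $0$, $1$ and $01$. A *$J$-class* is an equivalence class of agreement on $a_J$. A tuple with a null in $a_J$ lies in no $J$-class.

For a class $C$, let $z(C)\in\mathbb R^\Lambda$ list the total weight of each label in $C$. Let $f$ be the corresponding vector for the whole table, and put
$$G^J=\sum_{J\text{-classes } C} z(C)\,z(C)^{\mathsf T}.$$
Thus $G^J_{\tau\tau'}$ is the weight of the pairs with labels $\tau,\tau'$ that agree on $a_J$, and $G^\emptyset=ff^{\mathsf T}$. We call $(f,G)$, with $G=(G^0,G^1,G^{01})$, the *statistics* of the table.

We encode labels by ordinary attributes. Let $I=\Lambda\times\{+,-\}$ be the set of *types*, and write $\bar i$ for the label of type $i$. The schema consists of $a_0,a_1$ and one attribute $t_i$ for each type, so $m=2|\Lambda|+2$. For $K\subseteq I$ write $t_K=\{t_i:i\in K\}$.

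Given a nonnegative vector $f$ with sum $F>0$ and any triple $G$ of symmetric matrices, put $G^\emptyset=ff^{\mathsf T}$ and define a profile $\Psi=\Psi(f,G)$ by
$$1-\Psi(t_K\cup a_J)=\frac1{4F^2}\sum_{(i,j):\ i=j\ \text{ or }\ i,j\notin K}G^J_{\bar i\,\bar j}. \tag{1}$$
For nonempty $J$ let
$$S_J=t_I\cup a_J,\qquad S_{J,\tau,\tau'}=S_J\setminus\{t_{(\tau,+)},t_{(\tau',-)}\}.$$
Then (1) gives
$$1-\Psi(S_J)=\frac{\operatorname{tr}G^J}{2F^2},\qquad \Psi(S_J)-\Psi(S_{J,\tau,\tau'})=\frac{G^J_{\tau\tau'}}{2F^2}. \tag{2}$$

**LEMMA 4.** *If $(f,G)$ are the statistics of a nonempty labelled table, then $\Psi(f,G)$ is a limit of profiles of tables in which every $t_i$ is Boolean.*

PROOF. Split each tuple with label $\tau$ into two tuples of half the weight, with types $(\tau,+)$ and $(\tau,-)$. Let $t_i$ be the indicator of type $i$, and divide all weights by $F$. Tuples of types $i,j$ agree on $t_K$ exactly when $i=j$ or $i,j\notin K$. So the profile is (1), and Lemma 1 applies. □

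The converse does not assume that the $t_i$ are Boolean.

**LEMMA 5.** *Let $f\ge0$ have at least two positive entries. Suppose $s\in\mathcal P_m$ equals $\Psi(f,G)$ on all sets of the forms $t_K$, $S_J$ and $S_{J,\tau,\tau}$. Then $s=\Psi(f,G')$, where $(f,G')$ are the statistics of a labelled table.*

PROOF. Take a weighted table with profile $s$. Put $\rho_i=f_{\bar i}/(2F)$ and $I'=\{i:\rho_i>0\}$, so that $|I'|\ge4$. For tuples $x,y$, let $\Delta(x,y)$ be the set of $i$ such that $x,y$ do not agree on $t_i$.

By inclusion–exclusion, the values $s(t_K)$ determine the distribution of $\Delta$. Comparing with (1), the nonempty values of $\Delta$ are exactly the two-element subsets $\{i,j\}$ of $I'$, and $\{i,j\}$ has weight $2\rho_i\rho_j$. Transitivity gives
$$\Delta(x,y)\subseteq\Delta(x,u)\cup\Delta(u,y). \tag{3}$$
In particular, $\Delta(y,u)$ contains the symmetric difference of $\Delta(x,y)$ and $\Delta(x,u)$.

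*Recovering the types.* Fix $x$. The nonempty sets $\Delta(x,y)$ intersect pairwise, since otherwise some $\Delta(y,u)$ would have four elements. By (3) they cover $I'$. Pairwise intersecting two-element sets that cover at least four points form a star. Hence they are exactly the sets $\{i,j\}$ with $j\in I'\setminus\{i\}$, for a unique $i$. Call this $i$ the type of $x$.

If $\Delta(x,y)=\emptyset$, then by (3) $x$ and $y$ have the same star, and so the same type. Suppose instead that $\Delta(x,y)=\{i,j\}$, where $i$ is the type of $x$. Choose $l\in I'\setminus\{i,j\}$ and a tuple $u$ with $\Delta(x,u)=\{i,l\}$. Then $\Delta(y,u)=\{j,l\}$. The type of $y$ lies in both $\{i,j\}$ and $\{j,l\}$, so it is $j$.

Therefore $\Delta(x,y)$ is empty for tuples of the same type, and otherwise consists of their two types. The weights $\rho'_i$ of the types satisfy $\rho_i'\rho_j'=\rho_i\rho_j$ for all distinct $i,j\in I'$. Since $|I'|\ge3$, we get $\rho'=\rho$.

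*Recovering the statistics.* Let $w_i(C)$ be the weight of type $i$ in the $J$-class $C$. We have shown that
$$1-s(t_K\cup a_J)=\sum_C\ \sum_{(i,j):\ i=j\ \text{ or }\ i,j\notin K}w_i(C)\,w_j(C). \tag{4}$$
For nonempty $J$, the hypothesis and (2) give
$$\sum_C\sum_i w_i(C)^2=\frac{\operatorname{tr}G^J}{2F^2}=2\sum_C\sum_\tau w_{(\tau,+)}(C)\,w_{(\tau,-)}(C).$$
Thus $\sum_C\sum_\tau\big(w_{(\tau,+)}(C)-w_{(\tau,-)}(C)\big)^2=0$. The two types of each label have equal weight in every class.

Keep only the tuples of types $(\tau,+)$, label them $\tau$, and multiply their weights by $2F$. This labelled table has $z_{\bar i}(C)=2Fw_i(C)$ and has $f$ as its vector of label weights. Substituting in (4) gives (1) with its statistics $(f,G')$. □

### 3.2 Linear Machines

A *linear machine* has finitely many states, registers and moves. The registers hold a nonnegative real vector $v$. A move $\mu$ has an origin state, a target state, an integer matrix $A_\mu$, and a possibly empty set of *tested* registers.

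The move is *enabled* in its origin state if $v$ vanishes on the tested registers and $A_\mu v\ge0$. It replaces $v$ by $A_\mu v$. Several moves may be enabled at once. One register, the *unit*, is changed by no move. Multiplying all vectors of a run by a positive number gives another run.

**LEMMA 6.** *For each $d$ there is a linear machine with the following property. Suppose program number $e$ lists open rational boxes whose union is $\mathbb R^d\setminus X$, and let $\theta\in\mathbb R^d_{\ge0}$. The machine has an infinite run from its initial state with registers $(1,e,\theta,0,\dots,0)$, the first being the unit, if and only if $\theta\in X$.*

PROOF. Adding the unit, subtracting the unit and testing for zero are moves. So a linear machine can simulate any counter machine, and counter machines compute all partial recursive functions [14]. Our machine simulates program $e$, and loops forever if that program stops.

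Whenever a box $\prod_i(l_i,u_i)$ is listed, the machine chooses one of the $2d$ inequalities $\theta_i\le l_i$, $\theta_i\ge u_i$ and verifies it. Inequalities with a negative right side are decided by its sign. For integers $a\ge0$ and $b\ge1$ it proceeds as follows.

- To verify $\theta_i\ge a/b$, it adds $\theta_i$ to an empty scratch register $b$ times, and then subtracts the unit $a$ times.
- To verify $\theta_i\le a/b$, it adds the unit $a$ times, and then subtracts $\theta_i$ $b$ times.

It then clears the scratch register and resumes the simulation. A verification gets stuck exactly when its inequality is false. So an infinite run exists exactly when $\theta$ lies in none of the boxes. □

We extend this machine in two ways.

1. Add a new initial state $q_0$, which no move enters. Its only move $\mu_0$ leaves the registers unchanged and leads to the old initial state.
2. Add a register $\gamma$, which the existing moves ignore, and two states *quit* and *halt*. Every old state gets a move to *quit* that subtracts the unit from $\gamma$. The state *quit* has one move, which changes nothing and leads to *halt*.

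If the unit is positive and $\gamma=0$, the moves to *quit* are never enabled, and Lemma 6 still holds. If $\gamma$ is at least the unit, the machine may stop at any time. This will be needed for padding.

Fix a rational $\kappa>0$ such that $\kappa\|A_\mu v\|_1\le\frac12\|v\|_1$ for all moves $\mu$ and all real vectors $v$.

### 3.3 Storing a Run in a Table

The *machine labels* are the triples $(\mu,p,j)$, where $\mu$ is a move, $p\in\{0,1\}$ and $j$ is a register. The pair $(\mu,p)$ is the *kind* of the label. The set $\Lambda$ consists of these labels and one more, $\star$, which has no kind. For a class, we write $z[\mu,p]$ for the part of $z$ belonging to kind $(\mu,p)$. It is a vector indexed by the registers.

A labelled table is *legal* if it obeys the following rules for all $p,p'\in\{0,1\}$.

- **(R1)** Two tuples of the same kind, possibly equal, agree on $a_0$ if and only if they agree on $a_1$.
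- **(R2)** No $p$-class contains both kinds $(\mu,p')$ and $(\mu',p')$ with $\mu\ne\mu'$.
- **(R3)** No $p$-class contains a label $(\mu,p',j)$ such that $\mu$ tests $j$.
- **(R4)** In every $p$-class, and for every state $q$ other than $q_0$ and *halt*,
$$\sum_{\mu\text{ from }q}z[\mu,1-p]=\kappa\sum_{\mu\text{ into }q}A_\mu\, z[\mu,p].$$

*Legality is equivalent to a system of homogeneous linear equations in the entries of $G$ indexed by machine labels.* Indeed, (R1) says that $G^0$, $G^1$ and $G^{01}$ coincide on pairs of labels of the same kind. Rules (R2) and (R3) say that certain entries vanish. Each coordinate of (R4) has the form $\ell^{\mathsf T}z(C)=0$ for all $p$-classes $C$, which is equivalent to $\ell^{\mathsf T}G^p\ell=0$. We call these the *rule equations*.

Consider a run from $q_0$ that is infinite or ends in *halt*. Let its moves be $\mu_0,\mu_1,\dots$, and let $v^t$ be the register vector before move $\mu_t$. Its *run table* has one group of tuples, called *token $t$*, for each move. With $p=t\bmod2$, token $t$ has a tuple with label $(\mu_t,p,j)$ and weight $\kappa^tv^t_j$ for each $j$ with $v_j^t>0$. All its tuples have
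$$a_p=t+1,\qquad a_{1-p}=t.$$
Token $t$ has weight at most $2^{-t}\|v^0\|_1$, so the total weight is finite.

The $01$-classes are the tokens. Tokens $t$ and $t+1$ together form a $p$-class, where $p=t\bmod2$. Token $0$ forms a $1$-class by itself, and the last token of a finite run also has a class to itself.

A run table is legal. Rules (R1)–(R3) are immediate. In a class of two tokens, (R4) says $v^{t+1}=A_{\mu_t}v^t$. The classes of one token contribute to (R4) only at $q_0$ and *halt*, which are exempt.

**LEMMA 7.** *Suppose a legal table has a $1$-class with $z[\mu_0,0]=v$, where $v$ has positive unit and $\gamma=0$. Then the machine has an infinite run from $(q_0,v)$.*

PROOF. By (R1), if a class of one attribute contains tuples of some kind, these are exactly the tuples of that kind in some class of the other attribute. So there is a $0$-class with $z[\mu_0,0]=v$.

Suppose inductively that enabled moves $\mu_0,\dots,\mu_{t-1}$ lead from $v^0=v$ to $v^t$. Suppose also that $\mu_t$ leaves the state reached, and that some $p$-class $C$ has $z[\mu_t,p]=\kappa^tv^t$. Since $\gamma=0$, the state reached is not *quit*. Hence the target $q$ of $\mu_t$ is neither *halt* nor $q_0$.

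The unit of $v^t$ is positive, so kind $(\mu_t,p)$ occurs in $C$. Rules (R2) and (R4) give, in $C$,
$$\sum_{\mu\text{ from }q}z[\mu,1-p]=\kappa^{t+1}A_{\mu_t}v^t .$$
Thus $v^{t+1}=A_{\mu_t}v^t$ is nonnegative. By (R3), $v^t$ vanishes on the registers tested by $\mu_t$. So $\mu_t$ is enabled.

The right side has positive unit. By (R2), exactly one term on the left is nonzero; call its move $\mu_{t+1}$. By (R1), some $(1-p)$-class has $z[\mu_{t+1},1-p]=\kappa^{t+1}v^{t+1}$. This completes the induction. □

### 3.4 Padding

To form a *disjoint union* of labelled tables, we rename values so that different tables share none. Statistics add under disjoint union. Scaling all weights by $x$ multiplies $f$ by $x$ and $G$ by $x^2$.

**LEMMA 8.** *There are rational $f^\circ\ge0$ and $G^\circ$, supported on the machine labels, with $f^\circ\neq0$ and $G^\circ$ satisfying the rule equations, for which the following holds. Take any infinite run from $(q_0,v)$, where $v$ has positive unit, $\gamma=0$ and $\|v\|_1\le1$. The disjoint union of its run table with a suitable labelled table has statistics exactly $(f^\circ,G^\circ)$.*

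PROOF. Consider all runs that start in $q_0$ with a rational vector and end in *halt*. Let $W$ be the real linear span of the statistics of their run tables. This space is nonzero and finite-dimensional. Choose run tables $B_1,\dots,B_r$ among them whose statistics $(f_k,G_k)$ form a basis of $W$.

We claim that the statistics of the infinite run also lie in $W$. Fix $L\ge1$. Consider the sequence consisting of its first $L$ moves, followed by the moves to *quit* and to *halt*. The initial vectors $u$ from which this sequence is a run form a rational polyhedral cone. On this cone, the statistics of the run table are a polynomial function $\Phi_L(u)$.

Rational points are dense in the cone and $W$ is closed, so $\Phi_L(u)\in W$ throughout the cone. Let $v(c)$ be $v$ with $\gamma$ set to $c$. The cone contains $v(c)$ for all large $c$. So the polynomial $\Phi_L(v(c))$ takes values in $W$ for infinitely many $c$, and therefore for all $c$. In particular $\Phi_L(v)\in W$.

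Both $\Phi_L(v)$ and the statistics of the infinite run are sums of terms that involve one token or two consecutive tokens. Their first $L$ tokens coincide. The vectors of the remaining tokens have total $\ell_1$-norm $O(2^{-L})$. Letting $L\to\infty$ proves the claim.

The run table has total weight at most $2$. So there is an integer $M\ge1$, independent of the run, such that its statistics equal $\sum_kc_k(f_k,G_k)$ with all $|c_k|<M$. Put
$$f^\circ=3M\sum_kf_k,\qquad G^\circ=M\sum_kG_k.$$
These are rational, and $G^\circ$ satisfies the rule equations because each $G_k$ does.

For each $k$ let $\alpha=3M-c_k$ and $\beta=M-c_k$. Then $\alpha>0$ and $0<\beta<\alpha^2$. On the simplex $\{x\in\mathbb R^N_{\ge0}:\sum_l x_l=\alpha\}$, the function $\sum_l x_l^2$ takes every value in $[\alpha^2/N,\alpha^2]$. For large $N$ we can therefore choose $x$ with $\sum_l x_l^2=\beta$. Disjoint copies of $B_k$, scaled by the positive $x_l$, have total statistics $(\alpha f_k,\beta G_k)$. Adding these copies for every $k$ gives $(f^\circ,G^\circ)$. □

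The pair $(f^\circ,G^\circ)$ is a finite list of rational numbers that depends only on $d$. We build it into the algorithm of the next theorem.

### 3.5 The Universality Theorem

**THEOREM 9.** *For every $d$ there are a number $m=m(d)$, a family $\mathcal S$ of subsets of $[m]$, and subsets $Q_1,\dots,Q_d$ with the following property. From a program listing the complement of an effectively closed set $X\subseteq[0,1]^d$, one can compute rationals $b$ and $\varepsilon>0$ and a rational affine map $\theta\mapsto s_\theta$ such that:*

1. *for $S\in\mathcal S$, the value $\beta_S=s_\theta(S)$ does not depend on $\theta$;*
2. *$s_\theta(Q_i)=b+\varepsilon\theta_i$ for $i=1,\dots,d$;*
3. *the profiles $s\in\mathcal P_m$ with $s(S)=\beta_S$ for all $S\in\mathcal S$ are exactly the $s_\theta$ with $\theta\in X$;*
4. *each of these is a limit of profiles of tables in which all but two fixed attributes are Boolean.*

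*In particular, $(b,\dots,b)+\varepsilon X$ is a feasible set.*

PROOF. By applying the reflection $\theta_i\mapsto1-\theta_i$, it suffices to prove the theorem with $b-\varepsilon\theta_i$ in item 2. Let $e$ be the number of the program, and put
$$\eta=\frac1{1+e+d},\qquad v(\theta)=\eta\,(1,e,\theta,0,\dots,0).$$

Let $f$ be $f^\circ$ with the entry $f_\star$ set to $1$, and let $F$ be its sum. Define $G(\theta)$ to be $G^\circ$ on the machine labels. Its entries involving $\star$ are zero, except that
$$G^J_{\star\star}=1\quad(J=0,1,01),\qquad G^1_{\star,(\mu_0,0,j)}=G^1_{(\mu_0,0,j),\star}=v(\theta)_j .$$
Put $s_\theta=\Psi(f,G(\theta))$. This is a rational affine function of $\theta$.

Let $\tau_i=(\mu_0,0,j)$, where $j$ is the register holding $\theta_i$, and let $Q_i=S_{1,\star,\tau_i}$. The family $\mathcal S$ consists of all sets $t_K$, $S_J$ and $S_{J,\tau,\tau'}$, except the $2d$ sets $S_{1,\star,\tau_i}$ and $S_{1,\tau_i,\star}$. Items 1 and 2 follow from (1) and (2), with $b=s_\theta(S_1)$ and $\varepsilon=\eta/(2F^2)$.

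*Every $\theta\in X$ is realized.* By Lemma 6 there is an infinite run from $(q_0,v(\theta))$, and $\|v(\theta)\|_1\le1$. Pad its run table by Lemma 8. Then add one tuple with label $\star$ and weight $1$. Give it the $a_1$-value of token $0$ and a new $a_0$-value. The resulting statistics are $(f,G(\theta))$. Lemma 4 shows that $s_\theta\in\mathcal P_m$ and proves item 4.

*Nothing else is realized.* Let $s\in\mathcal P_m$ take the values $\beta_S$ on $\mathcal S$. By Lemma 5, $s=\Psi(f,G')$ for the statistics $(f,G')$ of a labelled table. By (2), the values on $\mathcal S$ fix every entry of $G'$ except the symmetric pairs of entries at $(\star,\tau_i)$ in $G'^1$. These entries are nonnegative, so $G'=G(\theta)$ for some $\theta\in\mathbb R^d_{\ge0}$. Hence $s=s_\theta$.

On the machine labels $G'$ equals $G^\circ$, so the table is legal. Summing over its $1$-classes, we have
$$\sum_Cz_\star(C)^2=1,\qquad\sum_Cz_\star(C)\le f_\star=1.$$
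Therefore a single $1$-class $C_0$ contains all the weight of $\star$. It follows that $G'^1_{\star\tau}=z_\tau(C_0)$ for every label $\tau$, and so $z[\mu_0,0]=v(\theta)$ in $C_0$. Lemma 7 gives an infinite run from $(q_0,v(\theta))$, and Lemma 6 gives $\theta\in X$. □

Theorems 3 and 9 together characterize feasible sets up to rational scaling and translation.

### 3.6 Consequences

Call a real number *upper computable* if it is the limit of a computable nonincreasing sequence of rationals. Some upper computable numbers are not computable. The *Rényi entropy of order two* of a discrete random variable $Y$ is $H_2(Y)=-\log\sum_y\Pr[Y=y]^2$.

**COROLLARY 10.** *Let $m=m(1)$.*

1. *It is undecidable whether a given list of $2^m$ rational numbers belongs to $\mathcal P_m$.*
2. *The largest value of a ratio $s(Q)$ under a satisfiable specification is upper computable. Every upper computable number in $[0,1]$ occurs in this way on $m$ attributes, up to rational scaling and translation.*
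3. *$\mathcal P_m$ is not semialgebraic. Neither is the closure $\Gamma$ of the set of vectors $(H_2(Y_S))_{S\subseteq[m]}$, where $Y_1,\dots,Y_m$ range over random variables with finitely many values.*

PROOF. (1) Given a program, let $X=\emptyset$ if it halts and $X=\{0\}$ otherwise. The complement of $X$ can be listed uniformly in the program. By Theorem 9, $s_0\in\mathcal P_m$ exactly when the program does not halt.

(2) By the proof of Theorem 3, we can list the rationals $u$ for which adding the bound $s(Q)\ge u$ makes the specification unsatisfiable. Their infimum is the largest value. Conversely, if $x\in[0,1]$ is upper computable, then $X=[0,x]$ is effectively closed.

(3) Let $X$ be the Cantor set. Fixing the coordinates in $\mathcal S$ and projecting onto $Q_1$ turns $\mathcal P_m$ into a copy of $X$. These operations preserve semialgebraic sets [16], and a semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

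The map $s\mapsto-\log(1-s)$ is a homeomorphism from $\{s\in\mathcal P_m:s([m])<1\}$ onto $\Gamma$. Every $s_\theta$ with $\theta\in X$ lies in its domain, by (2) and $G^{01}_{\star\star}=1$. So the same argument applies to $\Gamma$. □

## 4. TWO SIMPLE CASES

In this section we show that universality depends on having two large domains (Section 4.1) and on the choice of measure (Section 4.2).

### 4.1 One Large Domain

In a run table, the two attributes $a_0$ and $a_1$ alternate to link the tokens into a chain. With a single unbounded attribute, a bounded number of classes is enough.

**THEOREM 11.** *Fix $m$ and $h$, and consider tables in which the first $m-1$ attributes have domain $[h]$. The set of limits of their separation profiles is semialgebraic. So are all of its feasible sets, and it is decidable whether some such limit satisfies a given specification.*

PROOF. Label each tuple by its first $m-1$ values, so that there are $N=h^{m-1}$ labels. Give every tuple weight $1/n$. Let $f$ be the vector of label weights, and let $z_k$ be the corresponding vector for the $k$-th class of attribute $m$. Put $G=\sum_kz_kz_k^{\mathsf T}$.

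For $S\subseteq[m-1]$, summing over the pairs of labels $\tau,\tau'$ that coincide on $S$ gives
$$1-\hat s_T(S)=\sum f_\tau f_{\tau'},\qquad 1-\hat s_T(S\cup\{m\})=\sum G_{\tau\tau'}. \tag{5}$$

Let $r=N(N+1)/2+N$. If more than $r$ of the vectors $z_k$ are nonzero, there are coefficients $g_k$ on these vectors, not all zero, with
$$\sum_kg_kz_kz_k^{\mathsf T}=0,\qquad\sum_kg_kz_k=0.$$
Some $g_k$ is negative, and we scale so that the smallest is $-1$. Replace each $z_k$ by $\sqrt{1+g_k}\,z_k$. This removes a vector and preserves $G$. Since $\sqrt{1+g}\le1+g/2$, no coordinate of $\sum_kz_k$ increases. By repeating this step we reach at most $r$ vectors.

So every $\hat s_T$ is the image under (5) of a point in the compact semialgebraic set
$$\Big\{(f,z_1,\dots,z_r)\ :\ z_k\ge0,\ \ \sum_kz_k\le f,\ \ \sum_\tau f_\tau=1\Big\}.$$
Conversely, any point of this set describes a weighted table in which the leftover weights $f-\sum_kz_k$ are null on attribute $m$. By Lemma 1 its profile is a limit of the required kind. The set of limits is therefore exactly the image. Quantifier elimination over the reals [16] gives all the claims. □

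### 4.2 Distinct Ratios

**THEOREM 12.** *A function $D$ on the nonempty subsets of $[m]$ is a limit of $\mathrm{dist}_T$ along tables with $n\to\infty$ if and only if it is monotone and takes values in $[0,1]$. Hence every feasible set for distinct ratios is a rational polytope, possibly empty.*

PROOF. The conditions are clearly necessary. Under disjoint union with no shared values, distinct ratios are averaged in proportion to the table sizes. So the set of limits is convex. A monotone function with values in $[0,1]$ is a convex combination of indicators of upward closed families $U$ of nonempty sets. It suffices to approach each indicator.

Take one coordinate for every $Y\subseteq[m]$ with $Y\notin U$, and take one tuple for every assignment of values in $[h]$ to these coordinates. Attribute $a$ displays the coordinates $Y$ with $a\notin Y$. A set $S\in U$ is contained in no such $Y$, so it displays every coordinate and has distinct ratio $1$. A set $S\notin U$ misses the coordinate $Y=S$, so its distinct ratio is at most $1/h$. Let $h\to\infty$. □

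## 5. RELATED WORK

The two ratios and the reduction to set cover are due to Motwani and Xu [15], who build on the error measures of Kivinen and Mannila [10]. Hildebrant et al. [7] improve the sample size needed to find separation quasi-identifiers. These papers start from a given table, whereas we ask which tables exist.

That question has been studied for other statistics. Calders [2] shows that satisfiability of bounds on itemset frequencies is NP-complete; there the feasible sets are polytopes. Arasu et al. [1] generate databases from cardinality constraints. Fröhlich et al. [5] study implication of approximate functional dependencies defined by deleting tuples.

The closest earlier work on our object is by Linden, Mosonyi and Winter [11]. They show that, for Rényi entropies of positive order other than one, the only homogeneous inequalities among classical marginals are nonnegativity and monotonicity. They also observe that non-homogeneous constraints exist for orders above one. Theorem 9 shows how complex these constraints are at order two. Theorem 12 is an easy analogue of their result, and uses the same decomposition into upward closed families.

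For Shannon entropy, Yashfe [17] proves that membership in the closed entropy region is undecidable, with the number of variables as part of the input. That region is also not semialgebraic [4]. It is convex, however, so its slices cannot be arbitrary in the sense of Theorem 9.

Several of our tools have precedents. Nulls play the role of the dust in Kingman's representation of random partitions [9]. Forcing structure through vanishing sums of squares is standard in the theory of graph limits [12]. That theory has its own undecidability [6] and universality [3] theorems, which use densities of larger subgraphs. Our constraints concern only pairs of tuples. The model for a characterization in terms of computability, and for Corollary 10(2) in particular, is the theorem of Hochman and Meyerovitch on entropies of multidimensional shifts of finite type [8].

## 6. CONCLUSIONS AND FUTURE WORK

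We determined, up to scaling and translation, what bounds on some separation ratios of a large table can imply about the others. The only restriction on a feasible set is that it be compact and effectively closed. This already holds on a fixed schema with two large domains, and it fails with one large domain or with distinct ratios.

We do not know the smallest number of attributes for which Theorem 9 holds. We have also not characterized the profiles attained exactly by finite tables. Finally, Corollary 10(3) may extend to Rényi entropies of every order above one, but our proof of Lemma 5 is specific to pairs.

## 7. REFERENCES

[1] A. Arasu, R. Kaushik, and J. Li. Data generation using declarative constraints. In *SIGMOD*, 2011.

[2] T. Calders. Itemset frequency satisfiability: complexity and axiomatization. *Theoretical Computer Science*, 2008.

[3] J. W. Cooper, D. Král', and T. L. Martins. Finitely forcible graph limits are universal. *Advances in Mathematics*, 2018.

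[4] From Ruzsa–Szemerédi graphs to non-semialgebraicity of the entropy region. arXiv:2612.21228, 2026.

[5] N. Fröhlich, M. Häggblom, Å. Hirvonen, and M. Hirvonen. Approximate functional dependencies—implication problem revisited. arXiv:2608.16570, 2026.

[6] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 2011.

[7] R. Hildebrant, Q.-T. Le, D.-H. Ta, and H. T. Vu. Towards better bounds for finding quasi-identifiers. In *PODS*, 2023.

[8] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 2010.

[9] J. F. C. Kingman. The representation of partition structures. *Journal of the London Mathematical Society*, 1978.

[10] J. Kivinen and H. Mannila. Approximate inference of functional dependencies from relations. *Theoretical Computer Science*, 1995.

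[11] N. Linden, M. Mosonyi, and A. Winter. The structure of Rényi entropic inequalities. *Proceedings of the Royal Society A*, 2013.

[12] L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B*, 2011.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] R. Motwani and Y. Xu. Efficient algorithms for masking and finding quasi-identifiers. 2008.

[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[17] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

## 8. APPENDIX

### 8.1 Proof of Lemma 1

Take a weighted table of total weight $1$. Replace each tuple by $L$ copies that share its weight equally, and replace every null by a value used nowhere else. Only pairs consisting of the same copy twice can change their agreement. These pairs have total weight at most $1/L$.

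Next, approximate the weights in $\ell_1$ by a finitely supported rational distribution. An error of $\delta$ changes the profile by at most $2\delta$. Clearing denominators gives an ordinary table $T$, with $\hat s_T$ as close as we wish to the original profile. No new values were introduced in attributes without nulls.

Conversely, let $\hat s_{T_k}\to s$. In each attribute of $T_k$, rename the values $1,2,\dots$ in order of nonincreasing frequency. Then value $v$ has frequency at most $1/v$. The uniform distribution on the tuples of $T_k$ is a probability measure $\nu_k$ on the countable compact space $(\mathbb N\cup\{\infty\})^m$. Pass to a subsequence converging weakly to a probability measure $\nu$. We view $\nu$ as a weighted table, reading $\infty$ as null.

Fix $S$ and an integer $R$. For a measure $\lambda$ on this space, put
$$c_R(\lambda)=\sum_{v\in[R]^S}\lambda\{x:x_S=v\}^2 .$$
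Each set in this finite sum is both open and closed, so $c_R(\nu_k)\to c_R(\nu)$. In $T_k$, the pairs that share a value greater than $R$ in some attribute have weight at most $m/R$. Therefore
$$0\le1-\hat s_{T_k}(S)-c_R(\nu_k)\le m/R.$$
Let $k\to\infty$ and then $R\to\infty$. We obtain $1-s(S)=\lim_Rc_R(\nu)$, which is the weight of the pairs of $\nu$ that agree on $S$. □
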